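# Rerouting Is Not Enough: Nearly Sharp Lipschitz Repair Costs for Polynomial-Size Mixtures of Shallow Experts on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a new router, softer gates, or more shallow experts make a hard-routed mixture $L$-Lipschitz at nearly the least possible squared error? We show that in high dimension they need not come close. The repair may use any polyhedral router, softmax gates with affine scores, and one-hidden-layer experts with arbitrary locally bounded activations and unrestricted weights. For an explicit scalar model with two experts, $d$ ReLUs, and truncated Gaussian inputs along the interface, every such repair of polynomial size has risk $\widetilde\Omega(\min\{1,\sqrt d/L\})$ for $L\ge2$. Two ReLUs in a second stage attain the optimal order $1/L$. Matching this order within one mixture layer, for all $L\ge 2$, requires size $\exp(d^{1/7-o(1)})$. The lower bound extends to arbitrary pairs of experts that are constant normal to the interface, through the spectrum of their jump's averaged Hessian. For orthogonal ReLU experts it is attained, up to logarithmic factors, with the original router. The main tool is a polylogarithmic bound on the nuclear norm of the second Hermite coefficient of a bounded mixture layer.

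## 1 Introduction

A sparse mixture of experts (MoE) jumps where its selected experts change (Shazeer et al., 2017). Anonymous (2026) posed the *repair problem*: approximate such a model in mean square by an $L$-Lipschitz function, and determine which architectures can do so optimally. For a planar example with a fixed router and no gate multiplication, they proved that width-$Q$ shallow branches leave a relative excess risk of at least $e^{-O(Q)}$ as $L\to\infty$. A second nonlinear stage removes this excess.

**The known obstruction depends on the router.** The two-stage repair of that example is affine on six convex polygons, so refining the router also removes the obstruction. Practical remedies for discontinuity do change the router or its gates (Wang et al., 2025; Huu et al., 2026). It is therefore natural to ask whether stabilization needs depth at all, or only a better mixture layer.

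**A price that survives rerouting.** We allow the repair to replace the router, the gates, and every shallow expert. On a model with $d$ ReLUs and truncated Gaussian inputs, any such layer of polynomial size loses a factor $\min\{L,\sqrt d\}$, up to logarithms, against a repair with two extra ReLUs (Corollary 4). This follows from a spectral lower bound for general experts at a flat interface (Theorem 2). For orthogonal ReLU experts with any output weights, the bound is tight up to logarithms at every $L\ge2$, and the original router already attains it (Theorem 3).

**Where the price comes from.** Fidelity is an average, whereas stability must hold at every input. Near the interface, a faithful repair must reproduce the experts' difference on typical inputs while staying bounded on all inputs. A clip does this at once. Theorem 1 shows that a bounded mixture layer of moderate size cannot: its total averaged curvature is only polylogarithmic. The difficulty is that cells may be thin and numerous, and a branch is controlled only inside its own cell.

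## 2 Problem and computational model

Let $d\ge2$, and let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$, with density $\varphi$. Let $Y\subseteq\mathbb R^d$ be a closed convex polyhedron with nonempty interior. On $\Omega=Y\times[-1,1]$, take $y\sim\gamma(\cdot\mid Y)$ and an independent uniform $t$. The original scalar model and its jump are

$$
F(y,t)=\begin{cases}E_-(y),&t<0,\\E_+(y),&t>0,\end{cases}
\qquad h=E_+-E_-,
\tag{1}
$$

with square-integrable experts. Write $\mathcal R(G)=\mathbb E(G-F)^2$, and let $\mathcal R_L^*$ be its infimum over all $L$-Lipschitz functions on $\Omega$.

Throughout, $\sigma(s)=s_+=\max\{s,0\}$, and $c,C$ are positive absolute constants. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ are the operator, Frobenius, and nuclear norms.

**Mixture layers.** A *rank-$r$ unit* on an open convex set is a locally bounded Borel function $x\mapsto\phi(Wx)$, where $W$ has $r$ rows. For $S\ge2$ and $r\ge1$, a function $G$ belongs to $\mathcal M(S,r)$ if two conditions hold.

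- Up to a null set, its domain is partitioned into at most $S$ open convex cells, each defined by at most $S$ strict affine inequalities.
- On each cell,

$$
G(x)=\frac{\sum_j\phi_j(W_jx)}{\sum_j e^{\eta_j(x)}},
\tag{2}
$$

with at most $S$ rank-$r$ units and between one and $S$ affine scores $\eta_j$.

All these data may differ between cells. No parameter is bounded.

**What the class contains.** Consider $n$ one-hidden-layer experts of width $Q$ and affine routing scores, on a box.

| Architecture | Rank $r$ | $\log S$ |
|---|---|---|
| Top-$k$ with constant gates | $1$ | $O(k\log n+\log(dQ))$ |
| Top-$k$ with softmax over the selected scores or all scores | $2$ | $O(k\log n+\log(dQ))$ |
| Dense softmax gates, or ReLU gates | $2$ | $O(\log(dnQ))$ |
| Top-$k$ with any bounded gates of the selected scores | $k+1$ | $O(k\log n+\log(dQ))$ |
| Any bounded gates of all $n$ scores | $n+1$ | $O(\log(dnQ))$ |

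Gated linear units inside the experts add one to $r$. The parameter $S$ measures total size, including the number of routing cells. We place no separate limit on the computation performed per input.

## 3 Bounded mixture layers have a small curvature budget

For $f\in L^2(\gamma)$, define

$$
\mathcal H(f)=\int f(y)(yy^\top-I)\,d\gamma(y).
$$

For smooth $f$ of moderate growth, this is the Gaussian average of $\nabla^2f$. Put

$$
\kappa=\kappa(d,S,r)=\log d\;\log^3(dS)\,\sqrt{r+\log(dS)}.
\tag{3}
$$

**Theorem 1 (Curvature budget).** *If $g\in\mathcal M(S,r)$ on $\mathbb R^d$ and $|g|\le1$, then*

$$
\|\mathcal H(g)\|_*\le C\kappa.
\tag{4}
$$

For comparison, the bounded function $\operatorname{sgn}(|y|^2-d)$ has $\|\mathcal H\|_*$ of order $\sqrt d$.

*Proof idea.* The number $\langle A,\mathcal H(g)\rangle$ is twice the derivative at $\rho=0$ of the mean of $g$ under $N(0,I+\rho A)$. We split each cell into layers according to relative depth, measured toward its Gaussian barycenter.

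For any router, the layers at depth $\delta$ have total mass $O(\delta\log S)$, and an average cell is thin in only $O(\log S)$ directions (Appendix A). In the other directions, the contribution of such a layer is nearly a polynomial of logarithmic degree in $\rho$, on an interval of length about $\delta$ (Appendix B). This step counts dimensions of derivative spaces, so the weights do not enter.

Bernstein's inequality then costs a factor $1/\delta$, which the mass of the layer cancels. Appendix C sums over $O(\log d)$ scales. □

## 4 Curvature of the jump transfers into repair risk

For a vector $a$ with $|a_1|\ge\dots\ge|a_d|$, define

$$
\Phi_a(L)=\sum_{j=1}^d a_j^2\min\Big\{1,\frac{s_j}{L}\Big\},
\qquad s_j=\sum_{i\le j}|a_i|.
\tag{5}
$$

**Theorem 2 (Router-independent lower bound).** *In model (1), suppose $Y$ has at most $dS$ facets. Let $\lambda_1\ge\dots\ge\lambda_d$ be the singular values of $H=\mathcal H(h\mathbf 1_Y)$. For every $L>0$, every $L$-Lipschitz $G\in\mathcal M(S,r)$ on $\Omega$ satisfies*

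$$
\mathcal R(G)\ge c\,\Phi_\lambda(\kappa L).
\tag{6}
$$

*Proof.* For $0<t<1$, set $g_t(y)=G(y,t)-G(y,-t)$ on $Y$, and $g_t=0$ elsewhere. Then $|g_t|\le2Lt$. Pairing the errors at $t$ and $-t$ gives

$$
\mathcal R(G)\ge\frac1{4\gamma(Y)}\int_0^1\|g_t-h\mathbf 1_Y\|_{L^2(\gamma)}^2\,dt.
\tag{7}
$$

For almost every $t$, we have $g_t\in\mathcal M(2dS^2,r+1)$. Indeed, intersect the two sliced partitions and put the two fractions over a common denominator. Then partition the complement of $Y$ according to the first violated facet. Theorem 1 therefore gives $\|\mathcal H(g_t)\|_*\le C_1\kappa Lt$.

Let $s_j=\sum_{i\le j}\lambda_i$. Suppose some $s_j$ is at least $2C_1\kappa Lt$, and let $m$ be the first such index. Let $A$ have the eigenvectors and eigenvalue signs of $H$, with singular values $\min\{\lambda_j,\lambda_m\}$. Since $\|A\|=\lambda_m$,

$$
\langle A,H-\mathcal H(g_t)\rangle
\ge\tfrac12\lambda_ms_m+\sum_{j>m}\lambda_j^2
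\ge\tfrac12\|A\|_F^2.
$$

The polynomial $q_A(y)=y^\top Ay-\operatorname{tr}A$ has $L^2(\gamma)$ norm $\sqrt2\|A\|_F$. Cauchy–Schwarz now gives

$$
\|g_t-h\mathbf 1_Y\|_{L^2(\gamma)}^2
\ge\tfrac18\|A\|_F^2
\ge\tfrac18\sum_{j:\,s_j\ge2C_1\kappa Lt}\lambda_j^2.
$$

The resulting inequality is trivial if there is no such index. Insert it in (7) and integrate. □

**High rank is enough.** Once $\kappa L\ge\|H\|_*$, the bound (6) implies

$$
\mathcal R(G)\ge\frac c{\kappa L}\sum_{i\le j}\lambda_i\lambda_j^2
\ge\frac{c}{2\kappa}\cdot\frac{\|H\|_F}{\|H\|}\cdot\frac{\|H\|_F^3}{L}.
$$

If both experts are $L/2$-Lipschitz, the repair $\operatorname{clip}(E_+,E_--Lt_+/2,E_-+Lt_+/2)$ has risk at most $\mathbb E|h|^3/(3L)$. So whenever $\|H\|_F^3$ is comparable to $\mathbb E|h|^3$, one mixture layer loses at least the square root of the stable rank of $H$, divided by $C\kappa$.

## 5 A nearly sharp repair law and a router-independent depth separation

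Take $Y=[-R,R]^d$ with $R=2\sqrt{\log(2d)}$, and let

$$
E_-=0,\qquad E_+(y)=\sum_{j=1}^d a_j\big(\sigma(y_j)-\mathbb E\sigma(y_j)\big),
\tag{8}
$$

where $|a_1|\ge\dots\ge|a_d|$ and $\|a\|_2=1$. Both experts are 1-Lipschitz, and together they use $d$ ReLUs.

**Theorem 3 (Repair law for orthogonal ReLU experts).** *For model (8) and every $L\ge2$, the following hold.*

1. *The unrestricted optimum satisfies $c/L\le\mathcal R_L^*\le C/L$. The upper bound is attained with the original router and two additional ReLUs in a second stage:*

$$
G_-=0,\qquad G_+=\sigma(h+Lt)-\sigma(h-Lt)-Lt.
\tag{9}
$$

2. *Every $L$-Lipschitz $G\in\mathcal M(S,r)$ has $\mathcal R(G)\ge c\,\Phi_a(\kappa L)$.*

3. *There is an $L$-Lipschitz repair with the original router, constant gates, and shallow branches of at most $d^2+2d$ ReLUs, for which $\mathcal R(G)\le C(\log d)^{3/2}\,\Phi_a(L)$.*

Since $\kappa\ge1$, we have $\Phi_a(\kappa L)\ge\Phi_a(L)/\kappa$. Thus, at fixed rank and polynomial size $S\ge Cd^2$, the best risk of one mixture layer is $\Phi_a(L)$ up to powers of $\log d$. For $L\ge\sqrt d$, its ratio to the unrestricted optimum is, up to the same factors,

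$$
\sum_{i\le j}|a_i|a_j^2.
$$

Changing the router, gates, and activations together gains at most logarithmic factors over the construction in part 3.

*Proof idea.* Formula (9) clips the jump. For part 2, the matrix $H$ is a constant multiple of $\operatorname{diag}(a)$. For part 3, we switch on the $j$th neuron by moving a bias at speed proportional to $L/s_j$. Appendix D contains the calculations. □

**Corollary 4 (Size required for competitive repair).** *In model (8), take $|a_j|=d^{-1/2}$. For $L\ge2$, every $L$-Lipschitz $G\in\mathcal M(S,r)$ satisfies*

$$
\mathcal R(G)\ge c\min\Big\{1,\frac{\sqrt d}{\kappa L}\Big\},
\qquad
\frac{\mathcal R(G)}{\mathcal R_L^*}\ge c\min\Big\{L,\frac{\sqrt d}{\kappa}\Big\}.
\tag{10}
$$

*If $r\le3$, $\Lambda\ge1$, $L\ge C\Lambda$, and $\mathcal R(G)\le\Lambda\mathcal R_L^*$, then*

$$
\log(dS)\ge c\Big(\frac{d}{\Lambda^2\log^2d}\Big)^{1/7}.
\tag{11}
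$$

*Proof.* Here $s_j=j/\sqrt d$, so $\Phi_a(L)$ lies between $\frac12\min\{1,\sqrt d/L\}$ and $\min\{1,\sqrt d/L\}$. Theorem 3 gives (10). Under the additional hypotheses, (10) forces $\kappa\ge c\sqrt d/\Lambda$. Since $\kappa\le C\log d\,\log^{7/2}(dS)$, this proves (11). □

For a softmax Top-$k$ layer, a constant ratio $\Lambda$ at any $L\ge C\Lambda$ therefore requires $k\log n+\log Q\ge d^{1/7-o(1)}$. For $L\le\sqrt d/\kappa$, no layer in the class improves on the zero function by more than a constant factor.

**The powers of $d$ and $r$ cannot be improved.** On this cube and for $L\ge2$, a single ramp gate repairs any two 1-Lipschitz experts with mean-zero jump at risk $O(\sqrt{d\log d}/L)$. Hence (10) has the worst-case order for such experts, up to logarithms. With alternating signs in (8), units of rank $m+1$ attain risk $O(\sqrt{d/m}/L)$ whenever $m$ is an even divisor of $d$. Hence the factor $\sqrt r$ in (3) is necessary, up to logarithms. Both constructions are in Appendix D.4.

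## 6 Relation to existing approaches and computational scope

**Repair and continuous routing.** The repair problem and the clipping construction come from Anonymous (2026). Their certificate pairs ridge annihilation with a test function that vanishes to high order, which suggested the cutoff (15) below. Their depth and trace-width lower bounds fix the router and exclude multiplicative gates. Our class includes ReLU routing (Wang et al., 2025). It includes score-based boundary smoothing (Huu et al., 2026) through the last row of the table in Section 2, which is informative when $n\ll d$.

**Approximation and robustness.** Exponential depth separations are known for unrouted networks (Eldan and Shamir, 2016; Daniely, 2017; Safran, 2026), including under Gaussian inputs (Bortolotto et al., 2026). Zhu and Ren (2026) handle arbitrary ridge profiles and weights through a rank test on derivative matrices. Our dimension count is related to theirs and goes back to the partial-derivative method of Nisan and Wigderson (1997).

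Those separations have larger size exponents than (11), but their approximants have no router or softmax normalization. Here the target itself belongs to the approximating class, and only the Lipschitz constraint makes it hard. Laws of robustness (Bubeck and Sellke, 2021; Shmalo, 2026) concern a different task, the fitting of noisy finite samples.

**Gaussian geometry.** The closest predecessor of Theorem 1 is due to De, Nadimpalli, and Servedio (2023). They bound the convex influence of an intersection of $S$ halfspaces by $O(\log S)$, and use second Hermite coefficients to prove inapproximability by polytopes. Their bound concerns the trace of $\mathcal H$ for a single indicator. Theorem 1 treats a whole partition, with a different normalized network on every cell. Second-level bounds also play a central role for Boolean circuits (Raz and Tal, 2019). Our use of a polynomial derivative inequality follows the pattern of Nisan and Szegedy (1994).

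## 7 Limitations and conclusion

**Limitations.** The results concern scalar outputs, experts that are constant normal to a flat interface, and Gaussian or truncated Gaussian inputs along it. The repair class excludes deep experts, general nonlinear routers, and input normalization. The bounds lose their force when $k\log n$ reaches about $d^{1/7}$. We do not claim that the exponent $1/7$ or the logarithmic factors are optimal. Theorem 2 is shown to be nearly tight only for the family (8). The proofs have not been machine-checked.

**Conclusion.** For the models studied here, the need for a second nonlinear stage is not caused by fixing the router. A polynomial-size layer of shallow experts can lose a factor of nearly $\sqrt d$ under every polyhedral router and softmax gate. Clipping the selected expert's output removes that factor.

## A Gaussian geometry of a polyhedral router

For a convex set $U$ of positive measure, write $p_U=\gamma(U)$. Let $m_U$ and $\Sigma_U$ be the mean and covariance of $\gamma(\cdot\mid U)$. We use two published facts.

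- Under $\gamma(\cdot\mid U)$, every 1-Lipschitz function has variance at most one, so $\Sigma_U\preceq I$. Every nonconstant affine function has a log-concave density (Brascamp and Lieb, 1976).
- A nonnegative random variable $V$ with a log-concave density satisfies $\operatorname{Var}V\le(\mathbb EV)^2$ (Karlin et al., 1961).

Jensen's inequality gives $e^{v\cdot m_U}\le e^{|v|^2/2}/p_U$. Taking $v=m_U$ yields $|m_U|^2\le2\log(1/p_U)$. By the entropy bound, any $M$ disjoint convex sets therefore satisfy

$$
\sum_Up_U|m_U|^2\le2\log(M+1).
\tag{12}
$$

Null sets are omitted from such sums.

Now let $N\ge2$. Partition $\mathbb R^d$, up to a null set, into at most $N$ nonempty open polyhedra $K$, each defined by at most $N$ strict inequalities. If a cell has no inequality, add $1>0$. Since $m_K\in K$, we may normalize the affine inequalities so that

$$
K=\{u_{K,i}>0\text{ for all }i\},\qquad u_{K,i}(m_K)=1.
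$$

Call $u_K=\min_iu_{K,i}$ the *relative depth*. Let $P_K$ be the orthogonal projection onto the eigenspaces of $\Sigma_K$ with eigenvalue at least $1/2$.

**Lemma 5 (Few thin directions and light boundary layers).** *We have $|P_K\nabla u_{K,i}|\le\sqrt2$ and $\operatorname{rank}(I-P_K)\le2\operatorname{tr}(I-\Sigma_K)$. Moreover,*

$$
\sum_Kp_K\operatorname{tr}(I-\Sigma_K)=\sum_Kp_K|m_K|^2\le C\log N,
\tag{13}
$$

*and, for every $\delta>0$,*

$$
\sum_K\gamma\{0<u_K\le\delta\}\le C\delta\log N.
\tag{14}
$$

*Proof.* Under $\gamma(\cdot\mid K)$, the variable $u_{K,i}$ is nonnegative with mean one, and is constant or log-concave. Hence $\nabla u_{K,i}^\top\Sigma_K\nabla u_{K,i}\le1$, which gives the gradient bound. The rank bound follows from $\Sigma_K\preceq I$. Taking traces in $\sum_Kp_K(\Sigma_K+m_Km_K^\top)=I$ and using (12) proves (13).

For $1/2\le\tau\le1$, put

$$
K_\tau=m_K+\tau(K-m_K)=\{u_K>1-\tau\}.
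$$

Differentiate $\gamma(K_\tau)=\tau^d\int_K\varphi(m_K+\tau(y-m_K))\,dy$ and sum over cells:

$$
\tau\frac d{d\tau}\sum_K\gamma(K_\tau)
=\sum_K\int_{K_\tau}(d-|y|^2)\,d\gamma+\sum_Kp_{K_\tau}\,m_K\cdot m_{K_\tau}.
$$

The second sum is at most $2\log(N+1)$, by Cauchy–Schwarz, $p_{K_\tau}\le p_K$, and (12).

For the first sum, split each $K\setminus K_\tau$ according to the first index with $u_{K,i}\le1-\tau$. This produces at most $N^2$ disjoint convex sets $U$. Because $\int(d-|y|^2)\,d\gamma=0$, the first sum equals

$$
\sum_Up_U\big(\operatorname{tr}\Sigma_U+|m_U|^2-d\big)\le\sum_Up_U|m_U|^2\le2\log(N^2+1).
$$

Integrating over $[1-\delta,1]$ proves (14) for $\delta\le1/2$. For larger $\delta$, its left side is at most one. □

## B A parameter-uniform derivative bound inside one cell

Work in $\mathbb R^{d'}$ for any $d'\ge1$. Let $\ell\ge2$ be an integer, $N\le e^\ell$, and $0<\delta\le1$. Given at most $N$ affine functions $u_i$, put $K=\{\min_iu_i>0\}$ and

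$$
\beta=\frac{4\ell}\delta,\qquad Z=\sum_ie^{-\beta(u_i-\delta)},\qquad\chi_\delta=(1-Z)_+^{\ell+1}.
\tag{15}
$$

The cutoff is $C^\ell$, takes values in $[0,1]$, and satisfies

$$
\chi_\delta=0\ \text{ if }\min_iu_i\le\delta,
\qquad
1-\chi_\delta\le(\ell+1)Ne^{-4\ell}\le e^{-\ell}\ \text{ if }\min_iu_i\ge2\delta.
\tag{16}
$$

For a symmetric matrix $B$, write $\Delta_B=\sum_{i,j}B_{ij}\partial_i\partial_j$.

**Lemma 6 (High derivatives on a layer).** *Suppose the gradients $w_i=\nabla u_i$ satisfy $|w_i|\le2$. On $K$, let*

$$
g=f/D,\qquad D=1+\sum_{j\in J}e^{-\theta_ju_j},
\tag{17}
$$

*where $J$ is a subset of the indices, $\theta_j>0$, and $f$ is a sum of at most $N$ rank-$r$ units. If $|g|\le1$ on $K$ and $\|B\|\le2$, then*

$$
\Big|\int_K\chi_\delta\,g\,\Delta_B^\ell\varphi\,dx\Big|
\le\ell!\,\Big(\frac{C\ell\sqrt{\ell+r}}\delta\Big)^\ell.
\tag{18}
$$

*Proof.* Put $\omega=\chi_\delta/D$, so that $\chi_\delta g=\omega f$ and $|f|\le N+1$ on $K$. Tensor norms are Frobenius norms. We write $\nabla^j\omega[v^j]$ for the $j$th derivative in direction $v$, extended multilinearly to complex $v$.

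**Continue the cutoff and the gate analytically.** For complex $v$, set $|v|_w=\max_i|w_i\cdot v|$. Near a real point $x$ with $Z(x)<1$, the function $\omega$ agrees with $\widetilde\omega=(1-Z)^{\ell+1}/D$. We claim that $\widetilde\omega$ is holomorphic at $x+v$, with

$$
|\widetilde\omega(x+v)|\le2\cdot4^{\ell+1},
\qquad\text{whenever }|v|_w\le1/\beta.
\tag{19}
$$

First, $|Z(x+v)|\le eZ(x)<3$. Next consider the terms of $D(x+v)$. A term with $\theta_j\le\beta$ has argument in $[-1,1]$, and hence positive real part. Since $u_j(x)>\delta$, a term with $\theta_j>\beta$ has modulus at most

$$
e^{-\theta_j(\delta-1/\beta)}\le e^{1-4\ell}\le\frac1{2N}.
$$

Thus $\operatorname{Re}D(x+v)\ge1/2$, which proves (19) for all values of the $\theta_j$. At points with $Z\ge1$, all derivatives of $\omega$ through order $\ell$ vanish. In particular, these derivatives are bounded on $\mathbb R^{d'}$.

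**Count derivative directions.** The $\delta/4$-neighborhood of the support of $\omega$ lies in $K$. Convolve $f$ with a smooth probability kernel of radius less than $\delta/8$. Near that support, this preserves both the bound $N+1$ and the constancy of each unit along $\ker W_j$. It also makes every derivative of $f$ bounded there. Letting the radius tend to zero, it suffices to prove (18) for such smooth $f$.

For $b\le\ell$, the tensor $\nabla^bf$ then lies in the fixed space

$$
\mathcal W_b=\sum_j\operatorname{Sym}^b(\operatorname{row}W_j),
\qquad
\dim\mathcal W_b\le N\binom{r+\ell}\ell\le\Big(\frac{e^2(r+\ell)}\ell\Big)^\ell.
\tag{20}
$$

Let $\Pi_b$ be the orthogonal projection onto $\mathcal W_b$, extended complex linearly.

**Integrate by parts, project, and integrate back.** Let $x,z$ be independent standard real Gaussian vectors, and put $\zeta=x+\mathrm iz$. The Hermite identity

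$$
\nabla^\ell\varphi(x)=(-1)^\ell\varphi(x)\,\mathbb E_z\zeta^{\otimes\ell}
$$

and the Leibniz rule give

$$
\int\omega f\,\Delta_B^\ell\varphi\,dx
=\mathbb E\,\nabla^\ell(\omega f)(x)[(B\zeta)^\ell]
=\sum_{b=0}^\ell\binom\ell b\,\mathbb E\langle\nabla^bf,\Theta_b\rangle.
\tag{21}
$$

Here

$$
\Theta_b(x)=\mathbb E_z\vartheta_b(x,z),
\qquad
\vartheta_b(x,z)=\nabla^{\ell-b}\omega(x)[(B\zeta)^{\ell-b}]\;\Pi_b(B\zeta)^{\otimes b}.
$$

The field $\Theta_b$ is real, symmetric, and $C^b$. It is supported in the support of $\omega$, and its derivatives grow at most polynomially.

Let $\partial_i^*=x_i-\partial_i$ be the Gaussian adjoint of $\partial_i$, and define

$$
\partial^{*b}\Theta=\sum_{i_1,\dots,i_b}\partial_{i_1}^*\cdots\partial_{i_b}^*\Theta_{i_1\dots i_b}.
$$

Then

$$
|\mathbb E\langle\nabla^bf,\Theta_b\rangle|\le(N+1)\,\|\partial^{*b}\Theta_b\|_2.
\tag{22}
$$

We use the standard bound for iterated Gaussian divergences,

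$$
\|\partial^{*b}\Theta\|_2^2\le\sum_{j=0}^b\binom bj^2(b-j)!\,\|\nabla^j\Theta\|_2^2.
\tag{23}
$$

To verify it, expand the square and commute using $\partial_i\partial_{i'}^*=\partial_{i'}^*\partial_i+\mathbf 1_{i=i'}$. There are $\binom bj^2(b-j)!$ ways to contract $b-j$ pairs. Each leaves the inner product of $\nabla^j\Theta$ with a copy whose indices are permuted, and Cauchy–Schwarz applies. Mollification extends the inequality from smooth fields to ours.

**Bound the test fields.** Let $\xi$ be an independent circular complex Gaussian vector with $\mathbb E\xi\xi^*=I$. Every symmetric tensor $V$ of order $j$ satisfies

$$
\mathbb E|V[\xi^j]|^2=j!\,\|V\|^2.
\tag{24}
$$

By Jensen's inequality,

$$
\|\nabla^j\Theta_b\|_2^2\le\frac1{j!}\,\mathbb E\big\|\nabla_x^j\vartheta_b[\xi^j]\big\|^2.
\tag{25}
$$

Define

$$
T=1+|B\zeta|_w+|\xi|_w+|B\xi|_w,
\qquad
p(s)=\Pi_b\big(B(\zeta+s\xi)\big)^{\otimes b},
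$$

and let $X$ be the average of $\|p(s)\|$ over $|s|=1$. Cauchy's formula gives $\|p(s)\|\le2X$ for $|s|\le1/2$.

Fix $x$ with $Z(x)<1$, and let $|s|\le1/(2\beta T)$. Then $|s\xi|_w\le1/(2\beta)$, and the direction $v=B(\zeta+s\xi)$ satisfies $|v|_w\le T$. By (19) and Cauchy's estimate in direction $v$,

$$
\big|\nabla^{\ell-b}\widetilde\omega(x+s\xi)[v^{\ell-b}]\big|\le C^\ell(\ell-b)!\,(2\beta T)^{\ell-b}.
$$

A second Cauchy estimate, now in $s$, gives for $j\le b$

$$
\big\|\nabla_x^j\vartheta_b[\xi^j]\big\|\le C^\ell j!\,(\ell-b)!\,(\beta T)^\ell X.
\tag{26}
$$

The left side vanishes if $Z(x)\ge1$, so (26) holds everywhere.

Each maximum in $T$ involves at most $e^\ell$ centered Gaussians of bounded variance. Hence

$$
\|T^\ell\|_4=\|T\|_{4\ell}^\ell\le(C\sqrt\ell)^\ell.
$$

For $|s|=1$, the vector $\zeta+s\xi$ is circular Gaussian with covariance $3I$. Applying (24) to an orthonormal basis of $\mathcal W_b$ gives

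$$
\mathbb E\|p(s)\|^2\le12^b\,b!\,\dim\mathcal W_b.
$$

Gaussian hypercontractivity states that $\|q\|_4\le3^{b/2}\|q\|_2$ for real polynomials $q$ of degree at most $b$ (Janson, 1997, Chapter 5). Apply it to the real and imaginary parts of each component of $p(s)$. Minkowski's inequality then yields $\|X\|_4\le C^\ell\sqrt{b!\dim\mathcal W_b}$.

Combining these moment bounds with (20), (25), and (26), we obtain

$$
\|\nabla^j\Theta_b\|_2\le\sqrt{j!\,b!}\;(\ell-b)!\,\big(C\beta\sqrt{\ell+r}\big)^\ell.
$$

Since $j!(b-j)!\le b!$, inequality (23) gives

$$
\|\partial^{*b}\Theta_b\|_2\le b!\,(\ell-b)!\,\big(C\beta\sqrt{\ell+r}\big)^\ell.
$$

Insert this in (21) and (22). The remaining factor $(\ell+1)(N+1)$ is at most $C^\ell$, which proves (18). □

## C Complete proof of the curvature budget

### C.1 Normal form

On each cell of $g$, merge denominator terms whose scores have the same gradient. Split the cell according to the largest score, and divide the numerator and denominator by its exponential.

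Put $N=S^2$. There are now at most $N$ cells, each with at most $N$ inequalities. Each difference between the largest score and another score is a positive multiple of one of the normalized functions $u_{K,i}$. Thus $g$ has the form (17) on every cell, with units of rank $r+1$.

Set $\ell=\lceil\log(dN)\rceil$, so that $Ne^{-\ell}\le1/d$. Let $\chi_{K,\delta}$ be the cutoff (15) built from the $u_{K,i}$. Let $\delta_*$ be the power of two in $(1/(2d),1/d]$.

By duality, it suffices to bound $\int gq_A\,d\gamma$ for symmetric $A$ with $\|A\|\le1$. Put $A_K=P_KAP_K$ and decompose

$$
\int gq_A\,d\gamma
=\int\Big(1-\sum_K\chi_{K,\delta_*}\Big)gq_A\,d\gamma
+\sum_K\int\chi_{K,\delta_*}gq_{A-A_K}\,d\gamma
+\sum_K\int\chi_{K,\delta_*}gq_{A_K}\,d\gamma.
\tag{27}
$$

### C.2 The outermost layer and the thin directions

The function $1-\sum_K\chi_{K,\delta_*}$ takes values in $[0,1]$. By (14) and (16), its integral is at most $C\ell/d$. Since $\|q_A\|_2\le\sqrt{2d}$, the first term of (27) is at most $C\sqrt\ell$ in absolute value.

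For the second term, write

$$
M=A-A_K=(I-P_K)A+P_KA(I-P_K).
$$

Then $\|M\|\le2$, and Lemma 5 gives $\|M\|_*\le4\operatorname{tr}(I-\Sigma_K)$. Using $|q_M(y)|\le y^\top|M|y+\|M\|_*$ and $\Sigma_K\preceq I$, we get

$$
\int_K|q_M|\,d\gamma\le p_K\big(2\|M\|_*+2|m_K|^2\big).
$$

By (13), the second term of (27) is at most $C\ell$ in absolute value.

### C.3 One dyadic scale

For $\delta\in\{1,\frac12,\dots,\delta_*\}$ and $|\rho|\le1/2$, define

$$
\psi_{K,\delta}(\rho)=\mathbb E\,(\chi_{K,\delta}\,g)(y_\rho),
\qquad y_\rho=(I+\rho A_K)^{1/2}y,\quad y\sim\gamma.
$$

Set $\psi_{K,2}=0$. The density $\varphi_\rho$ of $y_\rho$ satisfies $\partial_\rho\varphi_\rho=\frac12\Delta_{A_K}\varphi_\rho$. Hence the third term of (27) is $2\sum_K\psi_{K,\delta_*}'(0)$. Cells with $P_K=0$ contribute nothing.

**High derivatives.** Condition on $(I-P_K)y$, and change variables by $(I+\rho A_K)^{1/2}$ on the range of $P_K$. By Lemma 5, the functions $u_{K,i}$ then have gradients of norm at most $\sqrt3$. The operator $\Delta_{A_K}$ becomes $\Delta_B$, where $B=A_K(I+\rho A_K)^{-1}$ and $\|B\|\le2$. Applying Lemma 6 on every slice gives

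$$
|\psi_{K,\delta}^{(\ell)}(\rho)|\le\ell!\,M_\delta^\ell,
\qquad M_\delta=\frac{C_2\ell\sqrt{\ell+r}}\delta,
$$

where we take $C_2\ge2$.

Fix $K$ and $\delta$, and put $\psi=\psi_{K,\delta}-\psi_{K,2\delta}$ and $\alpha=1/(eM_\delta)$. On $[-\alpha,\alpha]$, the function $\psi$ is within $2e^{-\ell}$ of its Taylor polynomial of degree $\ell-1$ at zero. Bernstein's inequality states that a polynomial $q$ of degree at most $\ell$ has $|q'(0)|\le(\ell/\alpha)\max_{[-\alpha,\alpha]}|q|$. Therefore

$$
|\psi'(0)|\le\frac\ell\alpha\Big(\max_{|\rho|\le\alpha}|\psi(\rho)|+2e^{-\ell}\Big).
\tag{28}
$$

**Small values.** For $|\rho|\le\alpha$, the displacement $y_\rho-y$ lies in the range of $P_K$. Each $u_{K,i}(y_\rho)-u_{K,i}(y)$ is therefore a centered Gaussian of variance at most $2\alpha^2$. A union bound gives

$$
\Pr\{|u_K(y_\rho)-u_K(y)|>\delta\}\le2Ne^{-\delta^2/(4\alpha^2)}\le e^{-\ell}.
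$$

Suppose $\delta<1$. By (16), the difference $\chi_{K,\delta}-\chi_{K,2\delta}$ vanishes at depth at most $\delta$, and has modulus at most $e^{-\ell}$ at depth at least $4\delta$. Its modulus never exceeds one. Consequently,

$$
|\psi(\rho)|\le\gamma\{0<u_K\le5\delta\}+2e^{-\ell}.
$$

For $\delta=1$, the same argument gives $|\psi(\rho)|\le p_K+e^{-\ell}$.

### C.4 Summation

Sum (28) over cells, using (14) and $Ne^{-\ell}\le1/d<2\delta$:

$$
\sum_K\big|\psi_{K,\delta}'(0)-\psi_{K,2\delta}'(0)\big|
\le\frac{C\ell^2\sqrt{\ell+r}}\delta\big(\ell\delta+Ne^{-\ell}\big)
\le C\ell^3\sqrt{\ell+r}.
$$

There are at most $C\log d$ scales, and the differences telescope. All three terms of (27) are thus at most $C\ell^3\sqrt{\ell+r}\,\log d$ in absolute value. Since $\ell\le C\log(dS)$, Theorem 1 follows. □

## D Proof of the repair law and matching constructions

Expectations in this appendix are under $\gamma(\cdot\mid Y)$ with $Y=[-R,R]^d$. The coordinates are independent and symmetric, $R>2$, and $\gamma(Y)\ge1-2de^{-R^2/2}\ge3/4$. Independence gives $c\le\mathbb Eh^2\le1$ and $\mathbb Eh^4\le C$ for model (8).

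### D.1 The unrestricted optimum

The function (9) equals $\operatorname{clip}(h,-Lt_+,Lt_+)$. It is formed from $L$-Lipschitz functions by maxima and minima, so it is $L$-Lipschitz. Its risk is

$$
\frac12\int_0^1\mathbb E(|h|-Lt)_+^2\,dt\le\frac{\mathbb E|h|^3}{6L}\le\frac CL.
$$

Conversely, (7) and the bound $|g_t|\le2Lt$ hold for every $L$-Lipschitz repair. Hence

$$
\mathcal R_L^*\ge\frac14\int_0^1\big(\sqrt{\mathbb Eh^2}-2Lt\big)_+^2\,dt
=\frac{(\mathbb Eh^2)^{3/2}}{24L}\ge\frac cL.
$$

### D.2 The mixture lower bound

Independence, symmetry, and centering give

$$
H=\gamma(Y)\operatorname{Cov}\big(\sigma(y_1),y_1^2\big)\operatorname{diag}(a).
$$

The covariance equals $\frac12\operatorname{Cov}(|y_1|,y_1^2)$. It is positive and continuous in $R\ge2$, with a positive limit as $R\to\infty$. Thus $\lambda_j\ge c|a_j|$. The cube has $2d\le dS$ facets, so Theorem 2 proves part 2.

### D.3 A shallow repair with the original router

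For $s\ge0$, put $\pi(s)=\mathbb E\sigma(y_1-s)$. Its slope lies in $[-1,0]$, and it vanishes for $s\ge R$. Let $\widetilde\pi$ be its piecewise linear interpolant at $0,R/d,\dots,R$, extended by zero. Then $\widetilde\pi$ is a sum of $d$ ReLUs on $[0,\infty)$, its slope lies in $[-1,0]$, and $|\widetilde\pi-\pi|\le R/d$.

Define $v_j=L/[2s_j(1+\log d)]$, take $G_-=0$, and set

$$
G_+(y,t)=h(y)-\sum_ja_j\big[\sigma(y_j-v_jt)-\widetilde\pi(v_jt)\big].
$$

This branch has at most $d^2+2d$ ReLUs and vanishes at $t=0$, so the repair is continuous. Since $s_j\ge j|a_j|$, almost everywhere

$$
|\nabla_yG_+|\le\|a\|_2=1,
\qquad
|\partial_tG_+|\le\sum_j|a_j|v_j\le L/2.
$$

The repair is therefore $L$-Lipschitz for $L\ge2$.

At height $t>0$, the error terms with $v_jt\ge R$ vanish. The others are independent, with variances at most $a_j^2$ and means of modulus at most $|a_j|R/d$. Thus

$$
\mathbb E\big(G_+(y,t)-h(y)\big)^2\le\Big(1+\frac{R^2}d\Big)\sum_{j:\,v_jt<R}a_j^2.
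$$

Using $R^2/d\le3$ and integrating in $t$ gives

$$
\mathcal R(G)\le2\sum_ja_j^2\min\{1,R/v_j\}\le C(\log d)^{3/2}\Phi_a(L).
$$

This completes the proof of Theorem 3. □

### D.4 Sharpness in dimension and rank

Let $L\ge2$. Suppose $E_\pm$ are 1-Lipschitz on the cube and $\mathbb Eh=0$. Then $|h|\le4R\sqrt d$, and the variance bound quoted in Appendix A gives $\mathbb Eh^2\le4$. The gated repair

$$
G=E_-+h\cdot\operatorname{clip}\Big(\frac{Lt}{8R\sqrt d},\,0,\,1\Big)
$$

has tangential gradient of norm at most one and normal derivative of modulus at most $L/2$. It is $L$-Lipschitz, and its risk is at most $CR\sqrt d/L$.

Finally, take $a_j=(-1)^j/\sqrt d$ in (8), and let $m$ be an even divisor of $d$. Split $h$ into $M=d/m$ consecutive blocks $h_1,\dots,h_M$. These are independent and symmetrically distributed, with $\mathbb E|h_i|^3\le CM^{-3/2}$. Set

$$
G=\sum_{i=1}^M\operatorname{clip}\Big(h_i,\,-\frac{Lt_+}{2M},\,\frac{Lt_+}{2M}\Big).
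$$

Each summand is a unit of rank $m+1$. Again $|\nabla_yG|\le1$ and $|\partial_tG|\le L/2$. At each height, the block errors are independent with mean zero, so

$$
\mathcal R(G)\le\sum_{i=1}^M\frac{M\,\mathbb E|h_i|^3}{3L}\le\frac{C\sqrt{d/m}}L.
$$

This proves both sharpness statements of Section 5. □
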